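# Every Arccosine Counts: The Cost of Evaluating the Temporal Graph Neural Tangent Kernel Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal graph neural tangent kernel Temp-G³NTK of Tieu et al. is computed with one arccosine for every pair of nodes, every layer and every snapshot. Consecutive snapshots may differ by a single event, so one would expect to reuse most of this work. We prove that in exact real arithmetic not one arccosine can be saved. For graphs with $N$ nodes in total, the depth-$L$ Gram matrices at $T$ snapshots require exactly $LT\binom N2$ elementary function calls, even when algebraic operations and time encodings are free. This holds for almost all timestamps, provided that the encoding has at least three frequencies, enough pairs of nodes interact repeatedly, and the snapshot times are non-resonant. No complexity hypothesis is used. The worst-case exact cost is therefore cubic in the input size, whereas adding sines to the cosine time encoding makes it at most quadratic. For finite precision, we show under the 3-Orthogonal Vectors conjecture that even the predicted label needs essentially cubic time when the encoding dimension and bit length may grow. In fixed dimension, approximation takes nearly quadratic time.

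## 1 Introduction

Kernels on graphs replace the training of a neural network by an explicit formula. The graph neural tangent kernel [1] does this for infinitely wide graph networks, and Temp-G³NTK [2] extends it to streams of timestamped interactions. For $n$ graphs and $L$ layers, Table 1 of [2] gives the cost $O(n^2L|V|^2+n|E|)$ at one timestamp.

However, the kernel is used at many timestamps. Its classifier takes a maximum over snapshots, and its similarity curves follow the kernel value through time. On the one hand, an event touches only two nodes, which suggests a cheap update. On the other hand, the representation of every node drifts with the clock. This raises a question: *can the work be shared between node pairs, between layers, or between snapshots?*

**First**, we show that in exact arithmetic the transcendental work cannot be shared in any of these three ways. Under the recurrence and non-resonance conditions of Section 4, and with at least three frequencies, the defining recursion uses the smallest possible number of calls (Theorem 5.1). For $L\ge2$, the same holds for evaluating a nondegenerate trained predictor after unlimited preprocessing (Theorem 5.2). **Second**, we trace the cost of the snapshots to the missing sines in the time encoding. On inputs of size $M$, the worst-case exact cost is $\Theta(LM^3)$ with cosines alone and $O(LM^2)$ with sine–cosine pairs. **Third**, we consider finite precision. When the dimension and bit length are part of the input, a truly subcubic algorithm for the predicted label would refute the 3-Orthogonal Vectors conjecture (Theorem 5.5). With both fixed dimension and rounding error allowed, the cubic barrier disappears (Proposition 5.6).

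## 2 Temporal Graph Modeling

A temporal graph $G$ is a finite stream of events $(u,v,s)$, each recording that two distinct nodes interact at a real time $s$. A pair may interact repeatedly. The snapshot $G^{(t)}$ consists of the events with $s\le t$. Our graphs have no node or edge features, so all hardness comes from timestamps.

The kernel is requested at times $t_1<\dots<t_T$. We write $M$ for the total number of events and snapshot times in the input.

## 3 Preliminaries of Temp-G³NTK

### 3.1 Temporal Node Representations

Fix distinct positive frequencies $w_1,\dots,w_d$. Following [3], the choice in [2] is $w_k=\alpha^{-(k-1)/\beta}$ with $\alpha=\beta=\sqrt d$, and the experiments there use $d=25$. With sum aggregation, node $u$ has the representation
$$h_u(t)=\sum_{s}\big(\cos w_k(t-s)\big)_{k\le d},$$
where $s$ ranges over the times of its events up to $t$.

We call $z_u=\sum_s(e^{-iw_ks})_{k\le d}\in\mathbb C^d$ the *state* of $u$. Writing $z[t]=(\operatorname{Re}e^{iw_kt}z_k)_{k\le d}$, we have $h_u(t)=z_u[t]$.

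### 3.2 The Kernel and Its Predictor

For nonzero $x,y\in\mathbb R^d$, put $\rho_0=g_0=\langle x,y\rangle/(\|x\|\|y\|)$. For $0\le l<L$, define
$$\theta_l=\arccos\rho_l,\qquad \eta_l=1-\theta_l/\pi,\qquad \sigma_l=\sqrt{1-\rho_l^2},$$
$$\rho_{l+1}=\rho_l\eta_l+\sigma_l/\pi,\qquad g_{l+1}=g_l\eta_l+\rho_{l+1}.\tag{1}$$
The ReLU tangent kernel [4, 5] is $\Theta(x,y)=\|x\|\|y\|g_L$, and it is zero if either vector is zero. Temp-G³NTK is
$$K(G^{(t)},G'^{(t)})=\sum_{u\in V}\sum_{v\in V'}\Theta(h_u(t),h_v(t)).$$
Up to a constant factor, this is the kernel defined by Eq. 6 and the Gaussian expectations in [2]. The closed form printed in Eq. 9 there omits the normalization and a factor $\rho$, both of which (1) restores.

For training graphs $G_1,\dots,G_n$ with labels $\mathbf y$, the score of a test graph is
$$f(t)=\big[K(G^{(t)},G_a^{(t)})\big]_{a\le n}\,[\mathbf K_{train}^{(t)}]^{-1}\mathbf y.$$
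Its predicted label is the sign of $\max_jf(t_j)$.

## 4 Proposed Cost Model

A *program* is a deterministic real RAM with arithmetic, comparisons and countably many real constants. It receives the timestamps $s$ together with all values $\cos w_ks$ and $\sin w_ks$.

The program may also call functions from a countable library of univariate functions. The domain of each consists of countably many points and open intervals, and the function is analytic on each interval. A call to $\varphi$ on such an interval costs its *order*, which is the transcendence degree of $\mathbb C(x,\varphi,\varphi',\dots)$ over $\mathbb C(x)$. Everything else is free.

Thus roots, absolute values and rounding cost zero. The functions $\exp,\log,\sin,\cos,\tanh,\arccos$ and $\arctan$ cost one, and the error function costs two. For a library of bounded order, a lower bound on cost is also a lower bound on running time, up to a constant factor.

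We need two conditions on the instance.

- **Recurrence.** A pair of nodes is *frequent* if it has at least $2d+1$ events before $t_1$. A temporal graph is *recurrent* if, in the graph of frequent pairs on its node set, every component contains an odd cycle.
- **Non-resonance.** For all $j\ne j'$, we have $\sin w_k(t_j-t_{j'})\ne0$ for at least two values of $k$.

Non-resonance is automatic if three frequencies have pairwise irrational ratios. This is the case for the $d=25$ encoding of [2], which begins $1,5^{-1/5},5^{-2/5}$.

The times of the events of frequent pairs before $t_1$ are the *variable timestamps*. They range over an arbitrary nonempty open set $U\subset(-\infty,t_1)^m$. All other events, including those between snapshots, are arbitrary and fixed. The program may depend on these fixed data, on the snapshot times and on $U$.

## 5 Theoretical Analysis

### 5.1 Exact Cost of Temp-G³NTK

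**Theorem 5.1.** *Let $d\ge3$ and $L\ge1$. Let $G_1,\dots,G_n$ be recurrent graphs with $N$ nodes in total, and let the snapshot times be non-resonant. Every program that outputs the $T$ Gram matrices exactly on $U$ has cost at least*
$$LT\binom N2$$
*on almost every input in $U$. For a single off-diagonal entry at all snapshots, the bound is $LT|V||V'|$. Recursion (1) attains both bounds.*

Since $U$ can be arbitrarily small, the bound holds near every recurrent instance. It also applies after training.

**Theorem 5.2.** *Let $d\ge3$ and $L\ge2$, and let the snapshot times be non-resonant. Fix training graphs with $N'$ nodes in total. Suppose that at each snapshot their node representations are nonzero and pairwise non-parallel, $\mathbf K_{train}$ is invertible, and $\mathbf K_{train}^{-1}\mathbf y$ has no zero entry. Every program that outputs $f(t_1),\dots,f(t_T)$ exactly for a recurrent test graph has cost at least $LT|V|N'$ for almost all variable timestamps of that graph. The program may depend arbitrarily on the training set.*

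In brief, a program of cost $q$ works inside a differential field of transcendence degree at most $q$ over its inputs. The cosine encoding shows a different half of each state at each snapshot, so the first-layer angles have distinct singular sets. From this we deduce that all angles in all layers are algebraically independent. We then show that the outputs and their derivatives determine every angle up to algebraic operations. The full proof is in Appendix A.

### 5.2 The Price of the Missing Sines

**Corollary 5.3.** *For fixed $d\ge3$, computing the similarity curve of two graphs exactly with arithmetic, roots and elementary functions takes $\Theta(LM^3)$ operations in the worst case.*

*Proof.* Let each graph consist of $\Theta(M)$ disjoint triangles with $2d+1$ events per edge. Add $\Theta(M)$ later events at non-resonant times, take a snapshot at each, and apply Theorem 5.1. Direct evaluation gives the upper bound. ∎

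**Proposition 5.4.** *If the encoding contains $\sin w_k(t-s)$ along with each $\cos w_k(t-s)$, the exact similarity curve takes $O((L+d)M^2)$ operations.*

*Proof.* The representation is now $(e^{iw_kt}z_{u,k})_k\in\mathbb R^{2d}$. Time applies the same rotation to all nodes, and $\Theta$ is rotation invariant. A term of the kernel therefore changes only when one of its two states does. Each event changes two states and hence $O(M)$ terms. ∎

### 5.3 Finite Precision

In the *label problem*, we are given $d$, a test graph, two training graphs with labels $+1$ and $-1$, and the snapshot times. The encoding uses $\alpha=\beta=\sqrt d$, and all times are dyadic rationals with $B\ge\log_2M$ bits. We are promised that $|f(t_j)|$ and the least eigenvalue of $\mathbf K_{train}^{(t_j)}$ are at least $2^{-B}$ for every $j$. The task is to output the predicted label. For fixed $L$, direct evaluation takes time $M^3\operatorname{poly}(d,B)$.

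The *3-Orthogonal Vectors* problem (3-OV) asks whether three given sets of $N$ vectors in $\{0,1\}^D$ contain $a,b,c$, one from each, with $\sum_ia_ib_ic_i=0$. The 3-OV conjecture excludes time $N^{3-\delta}\operatorname{poly}(D)$ for every $\delta>0$.

**Theorem 5.5.** *Fix $L\ge1$. There is a deterministic reduction, running in time $N\operatorname{poly}(D,\log N)$, from 3-OV to one instance of the label problem with $d=O(D^2)$ and $B=\operatorname{poly}(D,\log N)$. Under the 3-OV conjecture, the label problem therefore has no algorithm with running time $M^{3-\delta}\operatorname{poly}(d,B)$ for any $\delta>0$.*

The kernel compares only two graphs at a time, so the third vector has to come from elsewhere. We write it into the digits of the snapshot time, where the geometric frequencies read it. The full proof is in Appendix B.

The next result, a standard multipole argument given in Appendix C, shows why Corollary 5.3 needs exactness and Theorem 5.5 needs growing dimension.

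**Proposition 5.6.** *For fixed $d$ and $L$, with $\alpha=\beta=\sqrt d$ and times of $B\ge\log_2M$ bits, the similarity curve can be computed to additive error $2^{-B}$ in time $M^2B^{O(d)}$.*

Table 1: Worst-case complexity over all snapshots.

| Encoding | Task | Upper bound | Lower bound |
|---|---|---|---|
| Cosine, fixed $d\ge3$ | Exact curve | $O(LM^3)$ | $\Omega(LM^3)$ |
| Sine–cosine, fixed $d$ | Exact curve | $O(LM^2)$ | |
| Cosine, growing $d$, fixed $L$ | Label | $M^3\operatorname{poly}(d,B)$ | Exponent 3 under 3-OV |
| Cosine, fixed $d$ and $L$ | Curve to $B$ bits | $M^2B^{O(d)}$ | |

## 6 Related Work

**Exact Lower Bounds.** The closest precedent is due to Shamos and Yuval [6], who showed that the mean distance of a point set requires quadratically many square roots. See also [7, 8] for algebraic functions. Our bound survives when all roots are free, and it counts nested transcendental calls exactly. It uses classical tools of differential algebra, chiefly Ax's theorem [9].

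**Hardness of Kernel Computations.** Conditional quadratic lower bounds are known for kernel methods [10] and for kernel matrix problems that include the neural tangent kernel [11]. Alman and Song [12] obtain a conditional cubic bound for attention on triples of tokens. Saha et al. [13] study whether work can be shared between attention heads and layers. We know of no earlier lower bound for sharing work between the snapshots of a temporal graph kernel.

**Status of the Hypothesis.** The 3SUM hypothesis was recently refuted [14], and refutations of ETH and of fixed-width SETH have been reported; see [15]. We use none of these hypotheses. By the reduction of Williams [16], the 3-OV conjecture follows if CNF-SAT with unrestricted clause width has no $(2-\delta)^n\operatorname{poly}(|F|)$ algorithm, a hypothesis that [15] lists as not ruled out. Only Theorem 5.5 depends on it.

**Time Encodings.** The shift invariance behind Proposition 5.4 is the design principle of the encoding in TGAT [17], while GraphMixer [3] keeps only cosines. Chung et al. [18] report no significant difference in performance between the two variants for several neural models. For the tangent kernel, our results separate their exact costs by a linear factor.

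## 7 Conclusion

For recurrent graphs, non-resonant snapshots and at least three frequencies, the recursion defining Temp-G³NTK makes the optimal number of transcendental calls. Pairing each cosine with a sine removes a linear factor from the worst-case cost. This changes the kernel, and we have not tested its accuracy. We leave open the exact count for graphs without repeated interactions, and whether the label problem remains cubic with $O(\log M)$-bit timestamps.

## A Exact Cost of Temp-G³NTK

### A.1 Preliminaries

We prove Theorems 5.1 and 5.2 together. The *variable nodes* are all nodes in the first theorem and the test nodes in the second.

Let $\mathcal P$ be the set of indices $p=(\{u,v\},j)$, with $u\ne v$, for which $\Theta(h_u(t_j),h_v(t_j))$ occurs in an output. List symmetric Gram entries only once. Then each $p$ contains a variable node and occurs in exactly one output, with a nonzero constant coefficient. The only other terms in the outputs have the form $(L+1)\|h_u(t_j)\|^2$. We write $\theta_{p,l},\rho_{p,l},\dots$ for the quantities in (1). We must show that the cost is at least $L|\mathcal P|$.

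For a variable node, let $z_u$ now denote the contribution of the variable timestamps to its state. Thus $h_u(t_j)=z_u[t_j]+a_{u,j}$ with $a_{u,j}$ constant.

The map $s\mapsto(z_u)_u$ is a submersion at some point. Indeed, the $2d$ functions $\cos w_ks$ and $\sin w_ks$ are linearly independent, so the timestamps of a frequent pair can move its contribution in every direction of $\mathbb C^d$. Moreover, the unsigned incidence matrix of a graph with no bipartite component has full row rank.

Call $s$ *regular* if this map is a submersion at $s$ and any two node representations at a common snapshot are linearly independent. The irregular points lie in finitely many zero sets of nonzero analytic functions. Hence the regular set is open and has null complement.

On a ball of regular points, all quantities in (1) are analytic, and $\sigma_l,\eta_l>0$. All fields below consist of quotients of complex-valued analytic functions on such a ball. A field is *differential* if it is closed under every $\partial/\partial s_i$. The base field is
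$$F_0=\mathbb C\big(s_i,\ e^{\mathrm iw_ks_i}:i\le m,\ k\le d\big).$$

**Ax's theorem** [9, Theorem 3]. *If analytic functions $f_1,\dots,f_r$ on a ball are $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(\partial f_a/\partial s_i).$$

### A.2 Detailed Proofs

**Lemma A.1.** *Suppose that a correct program has cost at most $q$ on a non-null subset of $U$. Then, on some regular ball, its outputs lie in a differential field of transcendence degree at most $q$ over $F_0$.*

*Proof.* Record in a computation path the instructions executed and the piece of the domain used by each call. There are countably many finite paths. Hence one path of cost at most $q$ is followed on a non-null subset $\Omega$ of a regular ball.

Follow this path, shrinking the ball when necessary while keeping its intersection with $\Omega$ non-null. We maintain that each register agrees on $\Omega$ with an analytic function in the current field, starting from $F_0$. Arithmetic preserves this property after we shrink to avoid the zeros of a denominator.

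Consider a call $\varphi(r)$. If it uses a one-point piece, or if $r$ is constant, its result is constant. Otherwise, shrink the ball so that $r$ maps it into the relevant interval, and adjoin all $\varphi^{(i)}\circ r$. The new field is differential by the chain rule. Composition with the nonconstant function $r$ embeds $\mathbb C(x,\varphi,\varphi',\dots)$ in it, so the transcendence degree rises by at most the order of $\varphi$.

Finally, analytic functions that agree on a non-null set agree on the whole ball. So the field contains the outputs. ∎

**Lemma A.2.** *If $\sum_pc_p\theta_{p,0}$ is an affine function of $s$ on a regular ball, with $c_p\in\mathbb R$, then every $c_p$ is zero.*

*Proof.* Let $b$ be the gradient of the affine function. The sum depends on $s$ only through the states. Take any $2d+1$ variable timestamps of one frequent pair. The corresponding entries of $b$ must lie in the span of the $2d$ rows $(e^{\pm \mathrm iw_ks_i})_i$.

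The determinant formed from these rows and $b$ therefore vanishes identically. Its expansion is a combination of distinct exponentials, one for each bijection from the chosen timestamps to $\{0,\pm w_1,\dots,\pm w_d\}$. The coefficient is $\pm b_i$, where $i$ is the timestamp sent to $0$. Thus $b=0$, and the sum is constant on an open set of states.

Fix a variable node $u$, and fix all other states at a point of this open set. As a function of $z=z_u$, the angle indexed by $(\{u,v\},j)$ is analytic outside
$$Z_{v,j}=\{z\in\mathbb C^d:\ z[t_j]+a_{u,j}\in\mathbb R\,h_v(t_j)\}.$$
This is a real affine subspace of dimension $d+1$ and codimension $d-1\ge2$.

These subspaces are distinct. For a fixed $j$, this holds because the vectors $h_v(t_j)$ are pairwise non-parallel. For $j\ne j'$, note that the direction space of $Z_{v,j}$ contains the kernel of $z\mapsto z[t_j]$. The kernels for $j$ and $j'$ together span a space of dimension
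$$d+\#\{k:\sin w_k(t_j-t_{j'})\ne0\}\ge d+2,$$
so no direction space contains both.

The complement of $\bigcup Z_{v,j}$ is connected, so the sum is constant on all of it. Choose a point of $Z_{v,j}$ that lies in none of the other subspaces and has $z[t_j]+a_{u,j}\ne0$. Along a line that crosses $Z_{v,j}$ there, this angle has a corner and all the others are analytic. Its coefficient must vanish. ∎

Let $E_l$ be the field generated over $F_0$ by the norms $\|h_u(t_j)\|$ and all $\theta_{p,i},\sigma_{p,i}$ with $i<l$. It is differential and contains $\rho_{p,l}$ and $g_{p,l}$. It is algebraic over $F_0(\theta_{p,i}:p\in\mathcal P,\ i<l)$.

**Lemma A.3.** *The $L|\mathcal P|$ angles $\theta_{p,l}$ are algebraically independent over $F_0$.*

*Proof.* Let $H(l)$ be the statement that no nontrivial rational combination of the $\theta_{p,i}$ with $i<l$ is affine in $s$.

We first show that $H(l)$ implies algebraic independence of these angles. Let $\omega_1,\dots,\omega_r$ be a basis of the additive group generated by the frequencies. Apply Ax's theorem to the $rm$ functions $\mathrm i\omega_as_i$ and to $\mathrm i$ times each of the $l|\mathcal P|$ angles. Their Jacobian has rank $m$, so the resulting field has transcendence degree at least $rm+l|\mathcal P|+m$ over $\mathbb C$. The field $F_0$ accounts for at most $rm+m$. Each $e^{\mathrm i\theta}=\rho+\mathrm i\sigma$ is algebraic over the field generated by $F_0$ and the angles. The implication follows.

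Lemma A.2 gives $H(1)$. Assume $H(l)$ for some $l\ge1$, and suppose that a relation violates $H(l+1)$. It contains some $\theta_{p,l}$ with a nonzero coefficient. Put
$$E^*=E_l(\sigma_{p',l}:p'\ne p),$$
and let $E'$ be generated by the same list of generators with $\theta_{p,l-1}$ omitted. By the independence already established, $\theta_{p,l-1}$ is transcendental over $E'$.

By (1), $\rho_{p,l}$ is an affine function of $\theta_{p,l-1}$ over $E'$, with nonzero slope $-\rho_{p,l-1}/\pi$. So $E^*=E'(\rho_{p,l})$ is a rational function field. Since $1-X^2$ is not a square in $E'(X)$, we get $\sigma_{p,l}\notin E^*$.

Now choose a partial derivative $\partial$ with $\partial\rho_{p,l}\ne0$ and apply it to the relation. Every term belongs to $E^*$ except the nonzero multiple of $\partial\theta_{p,l}=-\partial\rho_{p,l}/\sigma_{p,l}$. This contradiction proves $H(l+1)$. ∎

An output is only one combination of the angles, so independence alone is not enough. The last lemma shows that its derivatives recover all of them.

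**Lemma A.4.** *The field $E_L$ is algebraic over the differential field generated by $F_0$ and the outputs.*

*Proof.* For each $(p,l)$, define an $F_0$-derivation $\mathcal D_{p,l}$ of $E_L$, layer by layer, by
$$\mathcal D_{p,l}\,\eta_{p',i}=\mathbb 1[(p',i)=(p,l)]+\frac{\mathcal D_{p,l}\,\rho_{p',i}}{\pi\sigma_{p',i}}.\tag{2}$$
This is possible by Lemma A.3. The matrix of their values on the transcendence basis $(\eta_{p,l})$ is unitriangular, so they form an $E_L$-basis of the $F_0$-derivations.

Each of these derivations $\mathcal D$ commutes with each partial derivative $\partial$. The commutator vanishes on $E_0$, which is algebraic over $F_0$. If it vanishes on $E_i$, it vanishes on the algebraic elements $\sigma_{p',i}$. Moreover, (2) and $\partial\eta=\partial\rho/(\pi\sigma)$ give
$$[\mathcal D,\partial]\,\eta_{p',i}=\frac{[\mathcal D,\partial]\,\rho_{p',i}}{\pi\sigma_{p',i}}=0.$$
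So it vanishes on $E_{i+1}$.

Suppose that the lemma fails. Then some nonzero derivation $\sum a_{p,l}\mathcal D_{p,l}$ kills every derivative of every output $\Phi$. By commutation,
$$\sum_{p,l}a_{p,l}\,\partial^\nu(\mathcal D_{p,l}\Phi)=0\quad\text{for all multi-indices }\nu.$$
Replace the $a_{p,l}$ by their values at a point where they are all defined and not all zero. The analytic function $\sum a_{p,l}\mathcal D_{p,l}\Phi$ has zero Taylor series at that point. We thus obtain *constants*, not all zero, such that
$$\sum_{p,l}a_{p,l}\,\mathcal D_{p,l}\Phi=0\quad\text{for every output }\Phi.\tag{3}$$

We now compute these terms, dropping the index $p$. For $\mathcal D=\mathcal D_{p,l}$, equations (1) and (2) give $\mathcal D\rho_{l+1}=\rho_l$ and $\mathcal Dg_{l+1}=g_l+\rho_l$. For $i>l$ they give
$$\mathcal D\rho_{i+1}=\eta_i\mathcal D\rho_i,\qquad \mathcal Dg_{i+1}=\eta_i\mathcal Dg_i+\Big(\eta_i+\frac{g_i}{\pi\sigma_i}\Big)\mathcal D\rho_i.$$
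Hence $\mathcal D_{p,l}\,g_L=\gamma_l^{(L)}$, where for $l<r\le L$ we define
$$\gamma_l^{(r)}=\Big(\prod_{l<i<r}\eta_i\Big)\Big(g_l+(L-l)\rho_l+\rho_l\sum_{l<i<r}\frac{g_i}{\pi\eta_i\sigma_i}\Big).$$
So $p$ contributes a nonzero constant times $\|h_u\|\|h_v\|\sum_la_{p,l}\gamma_l^{(L)}$ to (3).

For $l\le r-2$, the function $\gamma_l^{(r)}$ is affine in $\eta_{r-1}$ with slope $\gamma_l^{(r-1)}$. The function $\gamma_{r-1}^{(r)}=g_{r-1}+(L-r+1)\rho_{r-1}$ does not involve $\eta_{r-1}$. Also, $g_l+c\rho_l$ is not identically zero for any $c\ge0$: it is analytic in the nonconstant function $\rho_0$ and has a positive limit as $\rho_0\to1$.

Let $L\ge2$. By Lemma A.3, we may take the coefficient of $\eta_{p,L-1}$ in (3), then the coefficient of $\eta_{p,L-2}$, and so on. This gives
$$\sum_{l<r}a_{p,l}\gamma_l^{(r)}=0\qquad(r=1,\dots,L-1).$$
Reading these equations in increasing order gives $a_{p,0}=\dots=a_{p,L-2}=0$ for every $p$. In what remains of (3), the function $\gamma_{L-1}^{(L)}=g_{L-1}+\rho_{L-1}$ is affine in $\eta_{p,L-2}$ with nonzero slope $g_{L-2}+2\rho_{L-2}$. Hence $a_{p,L-1}=0$ too.

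The case $L=1$ arises only in Theorem 5.1. Here $\gamma_0^{(1)}=2\rho_0$, so (3) is a linear relation among the products $\langle h_u(t_j),h_v(t_j)\rangle$ at one snapshot. The representations range jointly over an open set, so all coefficients vanish.

In both cases every $a_{p,l}$ is zero, a contradiction. ∎

By Lemmas A.3 and A.4, every differential field containing $F_0$ and the outputs has transcendence degree at least $L|\mathcal P|$ over $F_0$. Lemma A.1 now proves the lower bounds in Theorems 5.1 and 5.2. Recursion (1) has cost exactly $L|\mathcal P|$ at regular inputs. ∎

## B Hardness of the Predicted Label

### B.1 Preliminaries

We first show that the kernel of two nearby vectors contains their Euclidean distance.

**Lemma B.1.** *Let $h\ne0$, let $P$ be the orthogonal projection onto $h^\perp$, and let $\|x\|,\|y\|\le\delta\le\|h\|/2$. With $c_L=L(L+1)/(2\pi)$,*
$$\Theta(h+x,h+y)=(L+1)\big(\|h\|^2+\langle h,x+y\rangle\big)-c_L\|h\|\,\|P(x-y)\|+O_L(\delta^2).$$

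*Proof.* By (1), $\cos\theta_{l+1}=\cos\theta_l+O(\theta_l^3)$, so $\theta_l=\theta_0+O_L(\theta_0^2)$. Induction then gives $g_l=l+1-c_l\theta_0+O_L(\theta_0^2)$. Substitute
$$\theta_0=\frac{\|P(x-y)\|}{\|h\|}+O\Big(\frac{\delta^2}{\|h\|^2}\Big),\qquad \|h+x\|\|h+y\|=\|h\|^2+\langle h,x+y\rangle+O(\delta^2).\qquad∎$$

Next, an alternating sum of distances can single out the closest pair. Put $\tau_j=\sin(\pi j/2n)$ for $0\le j<4n$, and define
$$F_n(R)=\sum_j(-1)^{j+1}\sqrt{R+\tau_j^2}.$$
Write $\sqrt{1-x}=1-\sum_{k\ge1}\mu_kx^k$. The $\mu_k$ are positive, decreasing and of order $k^{-3/2}$.

**Lemma B.2.** *For $R\ge1/2$ and $r=r(R)=e^{-2\operatorname{arsinh}\sqrt R}$, the value $F_n(R)$ lies between $1/2$ and $2$ times $4n\mu_nr^{n-1/2}$.*

*Proof.* We have $\sqrt{R+\sin^2\phi}=|1-re^{2i\phi}|/(2\sqrt r)$. Multiplying the series for $(1-re^{\pm i\psi})^{1/2}$ shows that, for $k\ge1$, the coefficient of $e^{\pm ik\psi}$ in $|1-re^{i\psi}|$ is $-\kappa_k$, where
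$$\kappa_k=r^k\Big(\mu_k-\sum_{j\ge1}\mu_j\mu_{j+k}r^{2j}\Big)\in\big[\sqrt{1-r^2}\,\mu_kr^k,\ \mu_kr^k\big].$$
The alternating sum keeps exactly the odd multiples of $n$. Thus $F_n(R)=4nr^{-1/2}(\kappa_n+\kappa_{3n}+\cdots)$. The claim follows from $r<0.27$. ∎

### B.2 Detailed Proofs

Take a 3-OV instance with sets of size $N$ and dimension $D\ge1$. Let $q=CD$ for a sufficiently large absolute integer $C$, and let $d=q^2$.

**Steering the clock.** The frequencies include $q^{-i}$ for $0\le i<q$. Given target phases for these frequencies and any starting time, process $i=q-1,\dots,0$. At step $i$, add at most $2\pi q^i$ to the time so that phase $i$ is correct. The later additions change that phase by at most $2\pi/(q-1)$. All targets can therefore be met to within $O(1/q)$.

We call $q^{-1},\dots,q^{-4D}$ the *working* frequencies and $q^{-4D-1}$ the *anchor*. The unit vector $e_1$ corresponds to frequency $1$.

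**A common event pattern.** Steer a time $s^*\ge0$ to phase $\pi$ at the working frequencies and phase $0$ at the anchor. Let $S_1$ consist of the times $1,\dots,2d$ and $dq$ copies each of $0$ and $s^*$. Put $S=S_1\cup(S_1+\pi)$, as a multiset. Its state $z$ is exactly zero at frequency $1$, is $O(d)$ at each working frequency, and is $4dq+O(d)$ at the anchor.

For $\zeta\in\mathbb C^d$, solve the equations
$$\sum_{s=1}^{2d}\delta_se^{-iw_ks}=i\zeta_k/w_k,\qquad \sum_{s=1}^{2d}\delta_se^{iw_ks}=-i\bar\zeta_k/w_k\qquad(k\le d).$$
This is a Vandermonde system whose nodes are separated by $\Omega(q^{-q-1})$. Its unique solution is real and has norm at most $2^{\operatorname{poly}(d)}\|\zeta\|$. Moving the original times $1,\dots,2d$ of $S$ by $\varepsilon\delta_s$ gives the state
$$z+\varepsilon\zeta+O\big(\varepsilon^2\,2^{\operatorname{poly}(d)}\|\zeta\|^2\big).\tag{4}$$
For a list $X$ of vectors, let $G(X)$ have one isolated pair of nodes for each $\zeta\in X$, interacting at these perturbed times.

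**Encoding the vectors.** Set
$$a'=(a,a,0,1),\qquad b'=(1-b,0,b,0),\qquad c'=(c,c,c,1-c)$$
in $\{0,1\}^{4D}$. Then
$$\sum_ic'_i(a'_i-b'_i)^2=D+2\sum_ia_ib_ic_i.$$
Let $x_a,y_b\in\mathbb R^d$ carry $a',b'$ on the working coordinates and be zero elsewhere. For each $c$, steer a snapshot time $t\ge\max S+2$ to phase $(1-c'_i)\pi/2$ at the $i$-th working frequency, and to phase $0$ at frequency $1$ and at the anchor.

Fix such a time. Put $h=z[t]$ and $\lambda=\cos t=1-O(q^{-2})$, and let $P$ project onto $h^\perp$. Then $h\perp e_1$ and $\|h\|\ge dq$, and the working entries of $h/\|h\|$ are $O(1/q)$. Consequently,
$$R_{ab}:=\lambda^{-2}\|P(x_a-y_b)[t]\|^2=D+2\sum_ia_ib_ic_i+O(D^2/q^2).$$
We choose $C$ so that the error is at most $1/2$ and $\lambda\ge1/2$.

**Amplifying the gap.** For lists $X,Y$, write
$$\mathcal E(X,Y)=\sum_{x\in X,\,y\in Y}\|P(x-y)[t]\|.$$
Let $X_0$ list the $x_a$. Let $U_+$ and $U_-$ list the vectors $y_b+\tau_je_1$ for even and odd $j$, respectively. These two lists are *balanced*: they have the same length and the same sum. Since $h\perp e_1$,
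$$\Gamma:=\mathcal E(X_0,U_-)-\mathcal E(X_0,U_+)=\lambda\sum_{a,b}F_n(R_{ab}).$$

The derivative of $\ln r(R)$ is $-1/\sqrt{R(R+1)}$, so $r(D+\frac12)/r(D+\frac32)\ge e^{1/(D+3)}$. Take
$$n=1+\lceil(D+3)\ln(32N^2)\rceil,\qquad W=4n\mu_n\,r(D+\tfrac12)^{n-1/2}.$$
By Lemma B.2, $\Gamma\ge\lambda W/2$ if $c$ belongs to an orthogonal triple, and $\Gamma\le\lambda W/16$ otherwise. Also $W\ge2^{-\operatorname{poly}(D,\log N)}$.

**Adding a threshold and a symmetry.** For large $\Lambda$, define $\iota(\zeta)=(3\Lambda-\zeta_1,\zeta_2,\dots,\zeta_d)$ and
$$U'_+=U_+\cup\{(\Lambda\pm W/8)e_1\},\qquad U'_-=U_-\cup\{\Lambda e_1,\Lambda e_1\},$$
$$X=X_0\cup\{\Lambda e_1\},\qquad Y_\pm=U'_\pm\cup\iota(U'_\mp).$$
The map $\iota$ exchanges $Y_+$ and $Y_-$ and preserves the distances in $\mathcal E$. Thus $\mathcal E(Y_+,Y_+)=\mathcal E(Y_-,Y_-)$.

The lists $Y_\pm$ form four balanced clusters, near $0,\Lambda e_1,2\Lambda e_1$ and $3\Lambda e_1$. For $|\xi|\ge2\|v\|$ we have
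$$\|\xi e_1+Pv\|=|\xi|+\operatorname{sgn}(\xi)v_1+O(\|v\|^2/|\xi|).$$
The affine terms cancel within each distant balanced cluster. Hence
$$\Delta:=\mathcal E(X,Y_-)-\mathcal E(X,Y_+)=\Gamma-\lambda W/4+O(\operatorname{poly}(N,D)/\Lambda).$$
For a suitable $\Lambda=2^{\operatorname{poly}(D,\log N)}$, we get $|\Delta|\ge W/16$, and $\Delta>0$ exactly when $c$ belongs to an orthogonal triple.

**Reading the label.** Use $G(X)$ as the test graph and $G(Y_\pm)$ as the training graphs with labels $\pm1$. Round all times to distinct dyadic rationals, moving each by at most $\varepsilon^2$. Below, $Q$ denotes quantities of size at most $2^{\operatorname{poly}(D,\log N)}$ that do not depend on $\varepsilon$.

Let $k_\pm$ be the test–training kernel values, and let $K_{++},K_{+-},K_{--}$ be the training entries. Lemma B.1, equation (4) and balance give
$$k_+-k_-=4\varepsilon c_L\|h\|\Delta+O(\varepsilon^2Q),\qquad K_{++}-K_{--}=O(\varepsilon^2Q).$$
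For small $\varepsilon$, the sum $\Sigma=K_{++}+2K_{+-}+K_{--}$ lies in $[1,Q]$. The score is $A/\det\mathbf K_{train}$, where
$$2A=(k_+-k_-)\Sigma-(k_++k_-)(K_{++}-K_{--}).$$
For a sufficiently small $\varepsilon=2^{-\operatorname{poly}(D,\log N)}$, the number $A$ has the sign of $\Delta$ and satisfies $|A|\ge\varepsilon/Q$.

It remains to verify the promise. Let $\phi,\phi_+,\phi_-$ be the kernel feature vectors of the three graphs. Then $A$ is the inner product of $\phi$ with
$$(K_{--}+K_{+-})\phi_+-(K_{++}+K_{+-})\phi_-,$$
whose squared norm is $\Sigma\det\mathbf K_{train}$. Cauchy–Schwarz gives $\det\mathbf K_{train}\ge\varepsilon^2/Q$. All kernel values are at most $Q$, so both parts of the promise hold with $B=\operatorname{poly}(D,\log N)$.

The predicted label is therefore positive exactly when an orthogonal triple exists. The instance has $N\operatorname{poly}(D,\log N)$ events and snapshots. Each time can be computed to the required precision in time $\operatorname{poly}(D,\log N)$. This proves Theorem 5.5. ∎

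## C Approximation in Fixed Dimension

We prove Proposition 5.6 by the multipole method [19]. The states are maintained event by event, so it suffices to treat one snapshot in time $MB^{O(d)}$. Representations have norm at most $M\sqrt d$. We discard those of norm below $2^{-CB}$, for a large constant $C$, and write $\hat x,\hat y$ for the directions of the others.

As functions of $\rho_l$, both $\eta_l$ and $\rho_{l+1}$ have nonnegative Taylor coefficients that sum to one. Hence $g_L$ is an analytic function of $\rho_0$ on the unit disc, bounded by $L+1$. It is also Hölder continuous on $[-1,1]$.

Take nested grids whose level-$j$ cubes have diameter between $2^{-j}/200$ and $2^{-j}/100$. Assign a pair of directions to the first level $0\le j\le CB$ at which its cubes $I,I'$ satisfy $\operatorname{dist}(I,I'\cup-I')\ge2^{-j}$. This partitions the assigned pairs into product blocks. Each cube has $O_d(1)$ partners per level, because for $j\ge1$ the parent cubes failed the test.

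Within a block, let $\rho_*$ be the inner product of one representative pair. The smaller of its two distances $\|\hat x\mp\hat y\|$ varies by at most two percent across the block. Thus every inner product $\rho$ in the block satisfies $|\rho-\rho_*|\le(1-|\rho_*|)/2$.

By Cauchy's estimate, the Taylor polynomial of $g_L$ at $\rho_*$ of degree $O(B)$ has error at most $2^{-CB}$ on the block. Its coefficients are obtained from (1) by power series arithmetic with $\operatorname{poly}(B)$ bits. As a polynomial in $\langle\hat x,\hat y\rangle$, it is a sum of $B^{O(d)}$ products of a monomial in $\hat x$ and a monomial in $\hat y$. The block sum, including the weights $\|x\|\|y\|$, therefore costs $B^{O(d)}$ per node.

The unassigned pairs form similar blocks at the last level, with $\rho$ within $O(4^{-CB})$ of $1$ or $-1$. On these blocks we replace $g_L$ by its value at that endpoint. Each node lies in $O_d(B)$ blocks, and the total error is at most $2^{-B}$ when $C$ is large enough. ∎
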